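# STEP SIZES NEAR 1/L IN A HALPERN-TYPE PROXIMAL ALGORITHM: A SHARP CONDITION FOR MONOTONE PARAMETER SEQUENCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The proximal algorithm of Thang, Khoa and Tuyet solves monotone $L$-Lipschitz mixed variational inequalities in $\mathbb R^n$ with Halpern weights $\alpha_k$ and step sizes $\lambda_k$ bounded away from $0$ and $1/L$. We study how closely the steps may approach $1/L$. Convergence to the nearest solution persists under an averaged form of the condition $\alpha_k=o(1-\lambda_kL)$. For $n\ge2$, nonincreasing weights and steps tending to $1/L$ from below, this condition is also necessary. When it fails, the algorithm fails on a convex quadratic in the plane with condition number less than $2.1$. If the steps are also nondecreasing, the proximal points fail to approach the solution set as well. Without the Halpern step, for $n\ge 2$ and steps in $[a,1/L)$ with $a>0$, the exact condition for convergence is $\sum(1-\lambda_kL)=\infty$.

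**Keywords:** *Variational inequalities; proximal operator; Halpern iteration; projection and contraction; step size; counterexample.*

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $g:\mathbb R^n\to\mathbb R$ be convex, and let $f:\mathbb R^n\to\mathbb R^n$. The mixed variational inequality problem is:

$$\text{Find }x^*\in C\text{ such that }\ \langle f(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in C.\tag{1}$$

For monotone $L$-Lipschitz $f$, Thang, Khoa and Tuyet [1] solve (1) with one proximal step per iteration. Following [2], they apply Halpern's anchoring [3] to the projection and contraction step of [4], [5]. Their iterates converge to the solution nearest to the starting point, provided that the step sizes $\lambda_k$ stay in a compact subinterval of $(0,1/L)$. The analyses of this step that we know, including [2], [4], [6], all keep such a fixed margin or its line-search counterpart.

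We ask how small the margin $\delta_k:=1-\lambda_kL$ can be relative to the anchoring weights $\alpha_k$. The algorithm uses an adaptive step length $\rho_k$, which suggests that very little margin is needed. In dimension one, every positive sequence $\delta_k$ works. In any dimension, the correction has length at least $\sqrt{\delta_k}$ times the proximal residual, so one might expect $\alpha_k=o(\sqrt{\delta_k})$ to suffice.

That expectation is false. The relevant condition is:

**(W)** For every $\varepsilon>0$ there is $N$ such that

$$\sum_{k=i}^{j}\alpha_k\le\varepsilon\Big(1+\sum_{k=i}^{j}\delta_k\Big)\qquad\text{whenever }N\le i\le j.$$

Theorem 1 shows that (W) is sufficient for steps in $[a,1/L]$, $a>0$. Our main result, Theorem 2, shows that it is necessary when $n\ge2$, the weights are nonincreasing, and the steps either tend to $1/L$ from below or are nondecreasing in $[a,1/L]$. For example, let $\alpha_k=(k+2)^{-p}$ with $0<p\le1$, and $\delta_k=(k+2)^{-r}$ with $r>0$. For $n\ge 2$, the algorithm then converges on every problem exactly when $r<p$. Theorem 3 gives the corresponding condition for the method without anchoring.

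Sharp step-size thresholds have recently been found for reflected splitting methods [7] and for viscosity iterations with vanishing resolvent parameters [8]. Those results concern other algorithms, and we know of no earlier sharp condition for the present one. Here scalar examples give nothing when $\delta_k>0$. We instead construct an orbit that zigzags in a second coordinate and thereby keeps the adaptive step short. Zigzagging and chaos of adaptive gradient steps on quadratics are classical phenomena [9], [10], and selecting an orbit by nested intervals is a standard device [11].

## 2. Preliminaries

**Definition 1.** A mapping $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. It is *$L$-Lipschitz* if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y$.

**Definition 2.** For $\lambda>0$, the proximal operator of $\lambda g$ on $C$ is

$$\operatorname{prox}_{\lambda g}(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda g(y)+\tfrac12\|y-x\|^2\Big\}.$$

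This operator is nonexpansive. Let $\iota_C$ be the indicator function of $C$. If $f$ is monotone and continuous, then $F:=f+\partial(g+\iota_C)$ is maximal monotone. In particular, its graph is closed, and the solution set $Sol=F^{-1}(0)$ of (1) is closed and convex [12]. We write $P_K$ for the projection onto a closed convex set $K$.

**Lemma 1** ([13]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

**Lemma 2** ([11]). *Let $\varphi$ be continuous on a compact interval $J$, and let $I\subset\varphi(J)$ be a compact interval. Then $\varphi(J')=I$ for some compact interval $J'\subset J$.*

## 3. Proximal Algorithm with Step Sizes near 1/L

We call Problem (1) *admissible* if:

$(A_1)$ $f$ is monotone and $L$-Lipschitz on $\mathbb R^n$;

$(A_2)$ $Sol\ne\emptyset$.

**Algorithm** ([1]). Take $x^0\in\mathbb R^n$ and parameters with

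$$\alpha_k\in(0,1),\quad\alpha_k\to0,\quad\sum\alpha_k=\infty,\quad 0<a\le\lambda_k\le1/L.\tag{2}$$

*Step 1.* Compute $y^k=\operatorname{prox}_{\lambda_kg}(x^k-\lambda_kf(x^k))$, and put

$$e^k=x^k-y^k,\qquad d^k=e^k-\lambda_k\big(f(x^k)-f(y^k)\big).$$

*Step 2.* Put $\rho_k=\langle e^k,d^k\rangle/\|d^k\|^2$, with $\rho_k=0$ if $d^k=0$, and

$$w^k=x^k-\rho_kd^k,\qquad x^{k+1}=\alpha_kx^0+(1-\alpha_k)w^k.$$

*Step 3.* Increase $k$ by one and return to Step 1.

We omit the stopping test $x^k=y^k$, so that the sequences are infinite. Let $z=P_{Sol}(x^0)$. Since the proximal operator is nonexpansive, $\|y^k-z\|\le2\|x^k-z\|$.

**Lemma 3.** *For every $x^*\in Sol$,*

$$\|w^k-x^*\|^2\le\|x^k-x^*\|^2-\|w^k-x^k\|^2,\qquad\|w^k-x^k\|^2\ge\delta_k\|e^k\|^2.$$

*Proof.* We drop the index $k$. By $(A_1)$,

$$2\langle e,d\rangle=\|e\|^2+\|d\|^2-\|e-d\|^2\ge\delta\|e\|^2+\|d\|^2.$$

If $d=0$, then $w=x$ and $\delta\|e\|^2=0$. Otherwise $\rho>0$ and $\langle e,d\rangle\ge\sqrt\delta\,\|e\|\|d\|$, which gives the second inequality.

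For the first, we argue as in [1]. Since $d/\lambda\in F(y)$, we have $\langle d,y-x^*\rangle\ge0$. Hence $\langle d,x-x^*\rangle\ge\rho\|d\|^2$, and it remains to expand $\|x-\rho d-x^*\|^2$. □

**Theorem 1.** *Assume (2) and (W). For every admissible problem in $\mathbb R^n$ and every $x^0$, both $x^k$ and $y^k$ converge to $z$.*

*Proof.* Put $D_k=\operatorname{dist}(x^k,Sol)$. Lemma 3 gives $\|x^k-z\|\le D_0$, so we may assume $D_0>0$. By Lemma 3 and convexity of the squared distance,

$$D_{k+1}^2\le D_k^2+\alpha_kD_0^2-(1-\alpha_k)\delta_k\|e^k\|^2.\tag{3}$$

Fix $r>0$. There is $\gamma>0$ such that $\|e^k\|\ge\gamma$ whenever $D_k\ge r$. Otherwise, along some sequence of such indices, $e^k\to0$ and $x^k$ converges to a point $p\notin Sol$. Then $y^k\to p$ and $F(y^k)\ni d^k/\lambda_k\to0$, which contradicts closedness of the graph of $F$.

Apply (W) with $\varepsilon=\min\{r^2,\gamma^2/4\}/D_0^2$. Enlarge $N$ so that $\alpha_k\le\min\{1/2,r^2/D_0^2\}$ for $k\ge N$. If $i\ge N$ and $D_k\ge r$ for $i\le k<j$, then summing (3) gives

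$$D_j^2\le D_i^2+r^2-\frac{\gamma^2}{4}\sum_{k=i}^{j-1}\delta_k.\tag{4}$$

Conditions (2) and (W) imply $\sum\delta_k=\infty$. So (4) shows that $D_k<r$ for some $k\ge N$. By (3), every later excursion above $r$ begins at an index $i$ with $D_i^2\le2r^2$. By (4), $D_j^2\le3r^2$ throughout that excursion. Thus $D_k\to0$.

The projection inequality gives $\langle x^0-z,x^k-z\rangle\le D_0D_k$. Hence

$$\|x^{k+1}-z\|^2\le(1-\alpha_k)\|x^k-z\|^2+2\alpha_kD_0D_{k+1},$$

and Lemma 1 completes the proof. □

**Remark 1.** Condition (W) holds if $\alpha_k=o(\delta_k)$. It also allows $\lambda_k=1/L$ at most indices: take $\alpha_k=1/(k+2)$, and $\delta_k=1/2$ at perfect squares and $\delta_k=0$ elsewhere. If $n=1$ and all $\delta_k>0$, then $w^k=y^k$. The proof above then works with $1$ in place of $\delta_k$, so no further condition is needed.

We now construct the counterexamples. By scaling, let $L=1$. **In Lemmas 4–8 we assume that $\alpha_k$ is nonincreasing, $\delta_k>0$ and $\delta_k\to0$.** Consider

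$$C=\mathbb R^2,\quad g=0,\quad f(\xi,\eta)=(\xi,b\eta),\quad x^0=(1,\theta),\tag{5}$$

where $b\in[0.49,0.51]$ and $0\le\theta\le\tau:=10^{-3}$. The unique solution is $0$. Write

$$x^k=(\xi_k,\eta_k),\quad w^k=(\hat\xi_k,\hat\eta_k),\quad t_k=\eta_k/\xi_k,\quad\mu_k=1-b\lambda_k.$$

Omitting the index, we have

$$y=(\delta\xi,\mu\eta),\qquad e=\lambda(\xi,b\eta),\qquad d=\lambda(\delta\xi,b\mu\eta).$$

For $\xi>0$, substitution in Step 2 gives

$$\rho=\frac{1+q}{\mu},\qquad q:=\frac{\delta(\mu-\delta)}{\delta^2+b^2\mu^2t^2},$$

and therefore

$$\hat\xi=\Big(1-\frac{\lambda\delta(1+q)}{\mu}\Big)\xi,\qquad\hat\eta=(\mu-\lambda bq)\,\eta.\tag{6}$$

The next iterate is

$$\xi_{k+1}=\alpha_k+(1-\alpha_k)\hat\xi_k,\qquad\eta_{k+1}=\alpha_k\theta+(1-\alpha_k)\hat\eta_k.$$

Since $\mu>\delta$ and $\delta(1+q)\le\mu$, we have $\delta\xi\le\hat\xi\le\xi$. Induction and monotonicity of the weights give

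$$\alpha_k\le\xi_k\le1,\qquad\hat\xi_k\le\xi_{k+1}\le2\xi_k.\tag{7}$$

All these quantities are continuous functions of $\theta$, and $\eta_k=0$ at $\theta=0$.

Choose $k_0$ such that $\delta_k\le10^{-6}$ and $\alpha_k\le1/4$ for $k\ge k_0$. For these indices, $\lambda b$, $\mu$ and $\mu-\delta$ lie in $[0.48,0.52]$, and $b^2\mu^2\in[0.06,0.07]$. Consequently

$$\frac{0.44\,\delta}{\max\{\delta^2,t^2\}}\le q\le\frac{9\delta}{t^2},\qquad\xi-\hat\xi\le2.1\,\delta(1+q)\xi.\tag{8}$$

Define

$$T_k=8\sqrt{\delta_k}\,\xi_k+4\tau\alpha_k.$$

For $k\ge k_0$, (7) gives $\delta_k\xi_k<T_k\le0.012\,\xi_k$. For $k\ge k_0$ and $\sigma\in\{-1,1\}$, call a compact interval $J\subset[0,\tau]$ *$(k,\sigma)$-wide* if $\eta_k=0$ at one point of $J$ and $\sigma\eta_k\ge T_k$ at another. Call it *wide* if this holds for some such pair.

**Lemma 4.** *Let $k\ge k_0$ and $\sigma\in\{-1,1\}$.*

(i) *If $\sigma\eta_k\ge T_k$, then $\sigma\eta_{k+1}\ge0$.*

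(ii) *If $|t_k|\le\delta_k$, then $|\eta_{k+1}|\ge3|\eta_k|-\theta$. If $\sigma t_k=\delta_k$, then $-\sigma\eta_{k+1}\ge0.14\,\xi_k>T_{k+1}$.*

(iii) *If $|t_k|\ge\delta_k$, then $\xi_k-\hat\xi_k\le9\delta_k\xi_k+55\,\hat\eta_k^2/\xi_k$.*

*Proof.* (i) Here $t^2\ge64\delta$, so $q\le9/64$ and $\mu-\lambda bq\ge0.4$. Therefore

$$\sigma\eta_{k+1}\ge\tfrac34\cdot0.4\cdot4\tau\alpha_k-\tau\alpha_k\ge0.$$

(ii) By (8), $\lambda bq-\mu\ge0.2/\delta$, which gives the first assertion. If $\sigma t=\delta$, then $-\sigma\hat\eta\ge0.2\xi$. Hence $-\sigma\eta_{k+1}\ge0.15\xi_k-\tau\alpha_k\ge0.14\xi_k$, whereas $T_{k+1}\le0.024\xi_k$.

(iii) If $q\ge3$, then $\lambda bq-\mu\ge0.3q$. Also $qt^2\ge0.44\delta$, so

$$\hat\eta^2\ge0.09\,q^2t^2\xi^2\ge\delta q\,\xi^2/26.$$

Thus $\delta q\le3\delta+26\hat\eta^2/\xi^2$ for every value of $q$. Insert this in the last inequality of (8). □

**Lemma 5.** *There is $b\in[0.49,0.51]$ for which $[0,\tau]$ is wide.*

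*Proof.* Fix $b$ and suppose that $[0,\tau]$ is not wide. Since $\eta_k=0$ at $\theta=0$, we have $|\eta_k|<T_k$ for all $\theta$ and all $k\ge k_0$. By Lemma 4(ii), $|t_k|$ then never equals $\delta_k$. Continuity gives $|t_k|<\delta_k$ on $[0,\tau]$.

If $|\eta_k|\ge\theta>0$ for some $k\ge k_0$, then by Lemma 4(ii) $|\eta_k|$ at least doubles at every later step, which is impossible. Hence the numbers

$$v_k=\lim_{\theta\downarrow0}\eta_k/\theta$$

satisfy $|v_k|\le1$ for $k\ge k_0$. It suffices to find $b$ for which they are unbounded.

By (6), these limits exist and satisfy $v_0=1$ and

$$v_{k+1}=(1-\alpha_k)p_k(b)v_k+\alpha_k,\qquad p_k(b)=1-\frac{\lambda_kb(1-\lambda_kb)}{\delta_k}.$$

Let $Z\subset\mathbb C$ consist of $0$, $1$ and the zeros of all the $p_k$. These zeros accumulate only at $0$ and $1$, so $Z$ is closed and countable. On compact subsets of $\mathbb C\setminus Z$, $|p_k|\to\infty$ uniformly. Put $Q_k=\prod_{i<k}(1-\alpha_i)p_i$. Then

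$$H(b)=1+\sum_{k\ge0}\frac{\alpha_k}{Q_{k+1}(b)}$$

is holomorphic on the connected open set $\mathbb C\setminus Z$, and $v_k/Q_k(b)\to H(b)$.

As $|b|\to\infty$, $|p_k(b)|\to\infty$ uniformly in $k$, because $\lambda_k\ge a$ and $\delta_k<1$. Hence $H(b)\to1$, and $H$ is not identically zero. Choose $b\in[0.49,0.51]\setminus Z$ with $H(b)\ne0$. Since $|Q_k(b)|\to\infty$, we get $|v_k|\to\infty$. □

Fix this $b$. The next lemma continues a wide interval by one step, at a cost of order $\delta_k+\delta_{k+1}$ in the first coordinate.

**Lemma 6.** *A $(k,\sigma)$-wide interval $J$ contains compact intervals $J'\supset J''$ with the following properties.*

(i) *On $J'$ we have $\sigma t_k\ge\delta_k$. Moreover, $-\sigma\eta_{k+1}\le0$ at one endpoint of $J'$, and $-\sigma\eta_{k+1}\ge0.14\,\xi_k$ at the other.*

(ii) *The interval $J''$ is $(k+1,-\sigma)$-wide, and on $J''$*

$$\xi_{k+1}\ge\big(1-\alpha_k-10^5(\delta_k+\delta_{k+1})\big)\xi_k+0.99\,\alpha_k.\tag{9}$$

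*Proof.* Start at a point of $J$ where $\sigma\eta_k\ge T_k$, and move toward a zero of $\eta_k$ until $\sigma t_k=\delta_k$ for the first time. Let $J'$ be the interval traversed. Lemma 4(i), (ii) gives (i).

By Lemma 2, the function $-\sigma\eta_{k+1}/T_{k+1}$ maps some compact interval $J''\subset J'$ onto $[0,1]$. This interval is $(k+1,-\sigma)$-wide. On it, (7) gives

$$|\hat\eta_k|\le\tfrac43(T_{k+1}+\tau\alpha_k)\le22\sqrt{\delta_{k+1}}\,\xi_k+7\tau\alpha_k.$$

Lemma 4(iii) and $\alpha_k\le\xi_k$ now yield

$$\xi_k-\hat\xi_k\le10^5(\delta_k+\delta_{k+1})\xi_k+0.01\,\alpha_k.$$

Since $\xi_{k+1}\ge\alpha_k+(1-\alpha_k)\xi_k-(\xi_k-\hat\xi_k)$, inequality (9) follows. □

**Lemma 7.** *Suppose that (W) fails. There is $c>0$ with the following property. Start from any $(m,\sigma)$-wide interval $J_m$, and obtain $J_m\supset J_{m+1}\supset\cdots$ by repeated use of Lemma 6(ii). Then $\xi_k\ge c$ on $J_k$ for infinitely many $k$ of each parity.*

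*Proof.* There are $\varepsilon\in(0,1]$ and pairs $i\le j$, with $i$ arbitrarily large, such that

$$\sum_{k=i}^j\alpha_k>\varepsilon\Big(1+\sum_{k=i}^j\delta_k\Big).$$

Put $c=10^{-6}\varepsilon/2$. Let $\zeta_m=0$, and define $\zeta_k$ for $k>m$ by (9) with equality. The coefficient of $\zeta_k$ in this recursion is at least $1/2$. Thus $\xi_k\ge\zeta_k\ge0$ on $J_k$, and $\zeta_{k+1}\ge\zeta_k/2$.

Suppose that $\zeta_k<2c$ for all large $k$. Summing the recursion over one of the above pairs with $i$ large gives

$$\zeta_{j+1}\ge0.9\sum_{k=i}^j\alpha_k-0.2\,\varepsilon\Big(1+\sum_{k=i}^j\delta_k\Big)\ge0.7\varepsilon>2c,$$

a contradiction. Hence $\zeta_k\ge2c$ infinitely often, and for each such $k$ also $\zeta_{k+1}\ge c$. □

Lemma 7 already prevents convergence of $x^k$. To make $y^k$ fail too, we allow one large jump in the second coordinate and then recover a wide interval.

**Lemma 8.** *Suppose that (W) fails and $\delta_k$ is nonincreasing. For every $\theta_0>0$ there is $\beta>0$ with the following property. For every wide interval $J\subset[\theta_0,\tau]$, there are arbitrarily large $\ell$ for which $J$ contains a wide interval $J^*$ with $|\eta_\ell|\ge\beta$ on $J^*$.*

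*Proof.* Take $c$ from Lemma 7 and put $B=c/50$. Choose $\beta\in(0,B)$ so small that

$$\frac{30}{B}\Big(\frac{27\beta}{c}\Big)^2+\frac{39\tau\beta}{\theta_0}\le\frac B2,\qquad\frac{216\beta}{c}+\frac{52\tau\beta}{\theta_0}\le\frac B2.\tag{10}$$

*The jump.* The signs alternate in Lemma 6. So Lemma 7 provides arbitrarily large $\ell$ and an $(\ell-1,+1)$-wide subinterval of $J$ on which $\xi_{\ell-1}\ge c$. By Lemmas 6(i) and 2, it contains a compact interval $J^*$ on which $t_{\ell-1}\ge\delta_{\ell-1}$ and which $-\eta_\ell$ maps onto $[\beta,B]$. We show that $J^*$ is wide.

Choose $\theta',\theta''\in J^*$ such that the sequences

$$s_k=-\eta_k(\theta'),\qquad u_k=-\eta_k(\theta'')$$

satisfy $s_\ell=\beta$ and $u_\ell=B$. At $\theta'$ we have $|\hat\eta_{\ell-1}|\le\frac43(\beta+\tau\alpha_{\ell-1})\le0.028\,\xi_{\ell-1}$. Lemma 4(iii) and (7) give $\xi_\ell(\theta')\ge0.95c$.

By (6),

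$$s_{k+1}=(1-\alpha_k)\mu_ks_k-h_k,\qquad h_k=(1-\alpha_k)\lambda_kbq_ks_k+\alpha_k\theta',\tag{11}$$

where $q_k$ is evaluated at $\theta'$. When $s_k>0$, (7)–(8) give

$$0\le h_k\le5\delta_k/s_k+\tau\alpha_k.\tag{12}$$

The same two relations hold for $u_k$, with $\theta''$ in place of $\theta'$. Put $\Pi_\ell=1$ and $\Pi_{k+1}=(1-\alpha_k)\mu_k\Pi_k$, so that $1/3\le\Pi_{k+1}/\Pi_k\le0.52$.

*The smaller orbit changes sign.* While $s_k$ stays positive, $s_k\le\beta\Pi_k$. If it stayed positive forever, (11) would give $\alpha_k\theta_0\le\beta\Pi_k$, contradicting $\sum\alpha_k=\infty$. Let $j>\ell$ be the first index with $s_j\le0$. By (11)–(12), $j\ge\ell+2$ once $\ell$ is large enough.

Let $\ell\le k\le j-2$, and evaluate at $\theta'$. Since $s_{k+1}>0$, we have $q_k<\mu_k/(\lambda_kb)<1.1$. Then (8) gives $t_k^2>0.4\delta_k$, and

$$\xi_k-\xi_{k+1}\le4.5\,\delta_k\xi_k\le s_k/100.$$

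Since $\sum_{k=\ell}^{j-2}s_k\le3\beta$, it follows that $\xi_k\ge0.9c$ in this range. The lower bound for $q$ in (8) now gives

$$h_k\ge\frac{c^2\delta_k}{8s_k}+\theta_0\alpha_k\ge\frac{c^2\delta_k}{8\beta\Pi_k}+\theta_0\alpha_k.$$

By (11) and $s_{j-1}>0$, we have $\sum_{k=\ell}^{j-2}h_k/\Pi_{k+1}<\beta$. Therefore

$$\sum_{k=\ell}^{j-2}\frac{\delta_k}{\Pi_k^2}\le\frac{8\beta^2}{c^2},\qquad\sum_{k=\ell}^{j-2}\frac{\alpha_k}{\Pi_k}\le\frac{\beta}{\theta_0}.$$

Both $\delta_k$ and $\alpha_k$ are nonincreasing. Adding the next two terms thus multiplies these bounds by at most $1+9+81$ and $1+3+9$, respectively:

$$\sum_{k=\ell}^{j}\frac{\delta_k}{\Pi_k^2}\le\Big(\frac{27\beta}{c}\Big)^2,\qquad\sum_{k=\ell}^{j}\frac{\alpha_k}{\Pi_k}\le\frac{13\beta}{\theta_0}.\tag{13}$$

*The larger orbit stays above the threshold.* We claim that $u_k\ge B\Pi_k/2$ for $\ell\le k\le j$. This is true for $k=\ell$. If it holds up to some $k<j$, then (10)–(13) give

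$$\frac{u_{k+1}}{\Pi_{k+1}}\ge B-3\sum_{i=\ell}^{k}\Big(\frac{10\delta_i}{B\Pi_i^2}+\frac{\tau\alpha_i}{\Pi_i}\Big)\ge\frac B2,$$

which proves the claim. By (10) and (13),

$$T_j(\theta'')\le8\sqrt{\delta_j}+4\tau\alpha_j\le B\Pi_j/2\le u_j.$$

So $-\eta_j\ge T_j$ at $\theta''$, whereas $\eta_j\ge0$ at $\theta'$. By continuity, $J^*$ is $(j,-1)$-wide. □

The construction above uses $\delta_k>0$. At the endpoint itself we use a nonlinear mapping.

**Lemma 9.** *Assume (2), $L=1$, and $\lambda_k=1$ for all large $k$. Let $C=\mathbb R^2$, $g=0$, $x^0=(1.1,\,2.5)$ and $f=P_K$, where*

$$K=\{(\xi,\eta):\ \xi\le1,\ \eta\le3,\ |\eta-3\xi|\le1\}.$$

*This problem is admissible, $Sol=\{0\}$, and $y^k\not\to0$.*

*Proof.* The projection $P_K$ is monotone and nonexpansive. The set $K$ contains the ball of radius $0.3$ about $0$, so $0$ is the only zero of $f$. For large $k$,

$$y^k=x^k-P_Kx^k,\qquad d^k=P_Ky^k.$$

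Suppose that $y^k\to0$, and consider only large $k$. Then $d^k=y^k$. If $x^k\in K$, then $w^k=x^k$. Otherwise $\nu=y^k/\|y^k\|$ is an outer unit normal to $K$ at $P_Kx^k$, and

$$w^k=x^k-\langle P_Kx^k,\nu\rangle\nu,\qquad\langle P_Kx^k,\nu\rangle\ge0.3.$$

In this second case, Lemma 3 gives $\|x^{k+1}\|^2\le\|x^k\|^2-0.09+\alpha_k\|x^0\|^2$. Hence $x^k\in K$ infinitely often.

From any such index, the iterates move along a segment toward $x^0\notin K$. Since $\sum\alpha_k=\infty$, they leave $K$ at some first index $j$. The point $x^j=(\xi,\eta)$ satisfies every inequality defining $K$ except $\xi\le1$, because $x^0$ does. Thus $\xi>1$ and $2<\eta\le3$, so that

$$P_Kx^j=(1,\eta),\qquad w^j=(\xi-1,\eta).$$

Since $\eta-3(\xi-1)\ge2$, we have $\operatorname{dist}(w^j,K)\ge1/\sqrt{10}$. Also $x^{j+1}-w^j\to0$. Therefore $\|y^{j+1}\|=\operatorname{dist}(x^{j+1},K)\ge0.3$ for infinitely many $j$, a contradiction. □

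Replacing $f$ by $P_K/\lambda$ shows that every constant step $\lambda\ge1/L$ also fails.

**Theorem 2.** *Let $n\ge2$, assume (2), and let $\alpha_k$ be nonincreasing. Consider the statements:*

(a) *Condition (W) holds.*

(b) *For every admissible problem in $\mathbb R^n$ and every $x^0$, $x^k\to P_{Sol}(x^0)$.*

(c) *For every admissible problem in $\mathbb R^n$ and every $x^0$, $\operatorname{dist}(y^k,Sol)\to0$.*

*If $\lambda_k<1/L$ for all $k$ and $\lambda_k\to1/L$, then* (a) *and* (b) *are equivalent. If $\lambda_k$ is nondecreasing, then all three statements are equivalent.*

*Proof.* Theorem 1 gives (a)$\Rightarrow$(b), and $\|y^k-z\|\le2\|x^k-z\|$ gives (b)$\Rightarrow$(c).

Suppose that (W) fails. It suffices to give examples with $L=1$ and $n=2$. For larger $n$, let $f$ be the identity on the additional coordinates and start them at zero.

*Case A: $\delta_k>0$ for all $k$, and $\delta_k\to0$.* Use Problem (5). Lemmas 5 and 6 give nested nonempty compact intervals $J_k$. For $\theta$ in their intersection, Lemma 7 gives $\limsup\xi_k\ge c$. Hence (b) fails.

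Now suppose also that $\lambda_k$ is nondecreasing. After one application of Lemma 6, the wide interval no longer contains $0$, so it lies in $[\theta_0,\tau]$ for some $\theta_0>0$. Apply Lemma 8 repeatedly, with the same $\beta$ and with indices $\ell_1<\ell_2<\cdots$. For $\theta$ in the intersection of the resulting nested intervals,

$$\|y^{\ell_i}\|\ge\mu_{\ell_i}|\eta_{\ell_i}|\ge0.48\,\beta\qquad\text{for every }i.$$

Hence (c) fails.

*Case B: $\lambda_k$ is nondecreasing and Case A does not apply.* If $\delta_k$ had a positive limit, (W) would hold. So $\delta_k=0$ for all large $k$. By Lemma 9, (c) fails, and hence so does (b). □

The same construction settles the question for the projection and contraction method without anchoring. No monotonicity of the steps is needed.

**Theorem 3.** *Let $n\ge2$ and $0<a\le\lambda_k<1/L$, and run the algorithm with $\alpha_k=0$. The sequence $x^k$ converges to a solution for every admissible problem in $\mathbb R^n$ and every $x^0$ if and only if $\sum\delta_k=\infty$.*

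*Proof.* By Lemma 3, the distance to each solution is nonincreasing, and $\sum\delta_k\|e^k\|^2<\infty$. If $\sum\delta_k=\infty$, then $e^k\to0$ along a subsequence. As in Theorem 1, some cluster point of $x^k$ lies in $Sol$. The whole sequence then converges to that point.

If $\sum\delta_k<\infty$, use (5) with $b=1/2$. Lemmas 4 and 6 remain valid with $\alpha_k=0$ and any $\tau>0$, because the size of $\tau$ was used only in terms multiplied by $\alpha_k$. By (6) and induction, $t_k\to\infty$ as $\theta\to\infty$ for each fixed $k$. Thus $[0,\tau]$ is $(k_0,+1)$-wide for large $\tau$.

The nested intervals of Lemma 6 give a value of $\theta$ for which

$$\xi_{k+1}\ge\big(1-10^5(\delta_k+\delta_{k+1})\big)\xi_k>0\qquad(k\ge k_0).$$

The infinite product of these factors is positive, so $x^k\not\to0$. □

The starting points in Case A of Theorem 2 are specially chosen. In dimension three, $x^k$ can fail on an open set of starting points.

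**Example 1.** Let $L=1$ and $\alpha_k=\delta_k=1/(k+10^4)$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and take

$$f(\xi,v)=(\xi,\mathrm iv),\qquad g=0,\qquad C=\mathbb R\times\{0\}.$$

Then $Sol=\{0\}$. We claim that $\xi_k\ge\xi_0/4$ for all $k$ whenever $\xi_0>0$ and $\xi_0/200<|v_0|<\xi_0$.

By homogeneity, let $\xi_0=1$. Direct substitution gives

$$\rho=\frac{\lambda^2\delta\xi^2+|v|^2}{\lambda^2\delta^2\xi^2+(1+\lambda^2)|v|^2},\qquad w=\big((1-\rho\lambda\delta)\xi,\ (1-\rho+\mathrm i\rho\lambda)v\big).$$

Assume that $1/4\le\xi_k\le1$ and $|v_k|\ge\sqrt{\delta_k}\,\xi_k/2$, as holds for $k=0$. The denominator of $\rho_k$ then lies between $1.99|v_k|^2$ and $2.001|v_k|^2$. The numerator lies between $2\lambda_k\sqrt{\delta_k}\,\xi_k|v_k|$ and $5|v_k|^2$. Hence $\rho_k<3$ and $\rho_k\lambda_k|v_k|\ge0.99\sqrt{\delta_k}\,\xi_k$. It follows that

$$\tfrac14\le(1-4\alpha_k)\xi_k+\alpha_k\le\xi_{k+1}\le\min\{1,\,1.001\xi_k\},$$

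$$|v_{k+1}|\ge0.98\sqrt{\delta_k}\,\xi_k-\alpha_k\ge0.9\sqrt{\delta_k}\,\xi_k\ge\tfrac12\sqrt{\delta_{k+1}}\,\xi_{k+1}.$$

This completes the induction.

## 4. Conclusions

The fixed gap between the step sizes and $1/L$ in [1] can be replaced by (W). For $n\ge2$ and nonincreasing weights, no weaker condition suffices when the steps tend to $1/L$ from below or are nondecreasing in $[a,1/L]$. For nondecreasing steps, this remains true if one only asks that the proximal points approach the solution set. We have not decided whether (W) is necessary for all parameter sequences satisfying (2), or whether it is sufficient in infinite dimensions.
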